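# Sharp error bounds for monotone analytic variational inequalities on polyhedra and associated proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the variational inequality on a polyhedron $C\subset\mathbb R^n$ with a map that is monotone and real analytic on an open convex set containing $C$. Solutions may be degenerate and nonisolated. We determine the local error bound at every solution. Either it is Lipschitzian, or its best Hölder exponent is $1/m$, where $m\ge3$ is an odd integer obtained by restricting the map to the straight lines that pass through solutions of the linearized problem. Accordingly, the inexact proximal point method of Solodov and Svaiter converges linearly or at the rate $O(k^{-1/(m-1)})$. For polynomial maps of degree $d$ that are monotone on all of $\mathbb R^n$, we prove an error bound with exponent $1/d$ in every dimension, valid at all points with small residual. For such maps with rational data, one can decide in polynomial time whether a solution exists and, if so, compute a point within any prescribed distance of an exact solution.

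**Key words.** variational inequalities – error bound – analytic and polynomial maps – enlargement of a monotone operator – proximal point method – polynomial time

## 1. Introduction

An error bound tells us how far a point with a small residual can be from the solutions, and so it governs both stopping rules and rates of convergence. Solodov and Svaiter [28] showed that the proximal subproblems of a monotone problem always have such a bound, because they admit a strongly convex merit function. Their error bound for the original problem and their linear rate [28, Theorems 2 and 4] require a unique solution and a regularity condition. This paper determines what takes the place of these two results when both requirements are dropped and the data are analytic, with linear constraints.

The problem $\mathrm{VIP}(F,C)$ asks for a point $x$ with
$$x\in C,\qquad \langle F(x),y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$
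Our standing assumption is the following.

**(A)** *The set $C\subset\mathbb R^n$ is a nonempty polyhedron, and $F$ is monotone and real analytic on an open convex set containing $C$.*

The solution set $X^*$ is then the set of zeros of the maximal monotone operator $T=F+N_C$, where $N_C$ is the normal cone [23]. Write $r(y)=\operatorname{dist}(y,X^*)$. We look for the best exponent $\theta$ in the bound
$$r(y)\le\tau\|v\|^{\theta},\qquad v\in T(y),\ y\text{ near }x^*\in X^*. \tag{2}$$

For affine $F$ one can take $\theta=1$ [22]; see also [18]. For analytic data, the Łojasiewicz inequality gives an unspecified exponent [17]. For polynomial data, the explicit exponents in [16] decrease exponentially with $n$, as do those in [14] for convex polynomials on polyhedra (see also [29]). This decrease cannot be avoided even for quadratic maps that are monotone on $C$, as Example 1 below shows.

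The situation changes once monotonicity extends past the boundary of $C$, as it does in [28]. Let $Z$ be the solution set of the problem in which $F$ is replaced by $F(x^*)+F'(x^*)(\cdot-x^*)$. For $z\in Z$ and $h=z-x^*$, consider the function of one variable
$$t\mapsto\langle F(x^*+th)-F(x^*),h\rangle . \tag{3}$$
Let $m=m(x^*)$ be the largest finite order of vanishing of these functions at $t=0$, and put $m=1$ if all of them vanish identically.

We prove that, under (A), the number $m$ is odd, that (2) holds with $\theta=1/m$, and that this exponent is optimal when $m>1$ (Theorem 2). In particular, polynomial maps of degree $d$ always admit $\theta=1/d$. We also show that the inexact proximal method of [28] converges linearly if $m=1$ at its limit, and at the rate $O(k^{-1/(m-1)})$ otherwise (Theorem 5). For bounded proximal parameters, the latter order is exact in the worst case over nearby starting points. The usual argument from (2) alone, as in [15], gives only half of this exponent.

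When $F$ is polynomial and monotone on all of $\mathbb R^n$, the theory becomes global and effective. Solvability is equivalent to the consistency of a linear system (Theorem 3). The error bound holds without any restriction on the location of $y$, provided the residual is small, and for rational data its constants have polynomially many bits (Theorem 4). As a result, a point within distance $2^{-N}$ of an exact solution can be found in time polynomial in $N$ and the input length, with exponents written in unary (Theorem 6).

For gradients of convex polynomials, an existence theorem can be found in [2]. Slot, Steurer and Wiedmer [27] recently obtained solution bounds and a polynomial-time algorithm for approximating the optimal value, by separating the linear part of a convex polynomial from a coercive part. Lemma 4 below is a monotone counterpart of their decomposition. For monotone problems on bounded sets, it is known that a small *gap* can be reached in polynomial time [21, 6]. Getting close to a solution is in general a different and harder task [7]. To our knowledge, neither the exact exponent nor a polynomial-time algorithm of this kind was known for nonlinear monotone variational inequalities.

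Our model is the fact that the flatness of a smooth convex function or domain can be measured along lines [4, 19, 25]. A monotone map need not have a potential, so that theory does not apply directly. The main step is Theorem 1, which shows that $\langle F(y)-F(x^*),y-x^*\rangle$ is nevertheless comparable to a convex merit function of the type used in [28].

Section 2 contains this result and the error bounds. Algorithms are treated in Sect. 3, and Sect. 4 discusses the scope of the results.

## 2. Error bounds for monotone variational inequalities

We measure errors through the enlargement introduced in [5]:
$$T^\varepsilon(y)=\{v\mid\langle v-w,y-z\rangle\ge-\varepsilon\ \ \forall z,\ w\in T(z)\},\qquad\varepsilon\ge0. \tag{4}$$
We have $T^0=T$. As in [28], let $\varepsilon_T(y,v)$ be the least $\varepsilon$ with $v\in T^\varepsilon(y)$, or $+\infty$ if there is none. Put
$$\phi(x,y)=\langle F(x)-F(y),x-y\rangle\ge0 .$$
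By (1), $\phi$ vanishes on $X^*\times X^*$.

We shall use three consequences of the relation $v\in T^\varepsilon(y)$. First, $y\in C$: take $z=P_C(y)$ and $w=F(z)+s(y-z)$ in (4), and let $s\to\infty$. Second, there is a pair $(y',v')$ with
$$v'\in T(y'),\qquad\|y-y'\|=\|v-v'\|\le\sqrt\varepsilon. \tag{5}$$
This is [28, Corollary 1] for the proximal system $y'+v'=y+v$. Third, if $\bar x\in X^*$, then
$$2\,\phi\Big(\frac{y+\bar x}2,\bar x\Big)\le\langle v,y-\bar x\rangle+2\varepsilon. \tag{6}$$
To see this, take $z=(y+\bar x)/2$ and $w=F(z)$ in (4), and use $\langle F(\bar x),z-\bar x\rangle\ge0$.

Below, $c$ denotes a positive constant that may change from line to line. "Near the origin" means in a sufficiently small ball centered there.

### 2.1. General properties of monotone analytic maps

Let $F$ be monotone and analytic near the origin. Write $F'(0)=A+E$, where $A$ is skew-symmetric and $E$ is symmetric, hence positive semidefinite. Define
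$$G(y)=F(y)-F(0)-Ay,\qquad\phi(y)=\phi(y,0)=\langle G(y),y\rangle. \tag{7}$$
Then $\phi(x,y)=\langle G(x)-G(y),x-y\rangle$, so $G$ is monotone. Since $t\mapsto\langle G(ty),y\rangle$ is nondecreasing,
$$0\le\phi(ty)\le\phi(y),\qquad0\le t\le1. \tag{8}$$

We begin with a lemma on analytic functions. Its proof uses the ideal of Taylor coefficients, a device that goes back to Bautin; see [8].

**Lemma 1.** *Let $f(y,z)$ be real analytic near $(0,0)$, and let $f_j$ be its homogeneous part of degree $j$ in $y$. Let $g$ be one of the functions $f_j$, or the function $f(sy,z)$ for a fixed $s\in\mathbb R$. Then, near $(0,0)$,*
$$|g(y,z)|\le c\max_{0\le t\le1}|f(ty,z)|.$$
*If $f$ is a polynomial of degree at most $D\ge1$ in $y$, and $|s|\le1$, this holds everywhere with $c=11^D$.*

*Proof.* The analytic germs at the origin form a Noetherian local ring. Let $\mathfrak m$ be its maximal ideal, and let $I$ be the ideal generated by all the $f_j$. Then $I=(f_0,\dots,f_N)$ for some $N$.

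For $j>N$, write $f_j=\sum_{i\le N}a_if_i$ and keep only the terms of degree $j$ in $y$. This replaces $a_i$ by its part of degree $j-i>0$, so $f_j\in\mathfrak mI$. Consequently, for each fixed $s$, the germ
$$f(sy,z)-\sum_{j\le N}s^jf_j(y,z)$$
belongs to $\mathfrak mI+\mathfrak m^k$ for every $k$. By Krull's intersection theorem, it belongs to $\mathfrak mI$. In particular, $g\in I$.

Choose distinct $t_0,\dots,t_N\in[0,1]$, and let $J\subset I$ be generated by the germs $f(t_iy,z)$. Inverting a Vandermonde matrix gives $I=J+\mathfrak mI$, so $I=J$ by Nakayama's lemma. Thus $g$ is a combination of the $f(t_iy,z)$ with locally bounded coefficients.

For a polynomial $\pi$ of degree at most $D$, Lagrange interpolation at the points $i/D$ gives, for all complex $s$,
$$|\pi(s)|\le\big(2\max\{1,|s|\}\big)^D\frac{(2D)^D}{D!}\max_{[0,1]}|\pi|\le\big(11\max\{1,|s|\}\big)^D\max_{[0,1]}|\pi|. \tag{9}$$
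The last assertion follows from (9) and Cauchy's estimate for the coefficients. □

The next inequality resembles angle-boundedness [3]. It says that, at a given point, an analytic monotone map differs from gradient-like behavior only through the linear map $A$.

**Theorem 1.** *Let $F$ be monotone and real analytic near the origin. There are constants $\Gamma\ge1$ and $c$ such that, for all $y,z$ near the origin,*
$$|\langle G(z),y\rangle|\le\Gamma\big(\phi(y)+\phi(z)\big), \tag{10}$$
$$\phi(y\pm z)\le c\big(\phi(y)+\phi(z)\big). \tag{11}$$
*If $F$ is a polynomial map of degree at most $d$ that is monotone on $\mathbb R^n$, then (10) holds for all $y,z$ with $\Gamma=4\cdot11^{2d+2}$.*

*Proof.* The quadratic part of $\phi(y)$ is $\langle Ey,y\rangle$. By Lemma 1 and (8), there is $c_1\ge1$ with
$$\phi(-y)\le c_1\phi(y),\qquad\langle Ey,y\rangle\le c_1\phi(y).$$
Define $\Theta(y,z)=\langle G(y),z\rangle+\langle G(z),y\rangle$. Monotonicity of $G$ means that $\Theta(y,z)\le\phi(y)+\phi(z)$. On the other hand,
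$$\Theta(y,z)+\Theta(-y,z)+\Theta(y,-z)+\Theta(-y,-z)=0 .$$
Upper bounds on the last three terms therefore give a lower bound on the first, and
$$|\Theta(y,z)|\le3c_1\big(\phi(y)+\phi(z)\big).$$
The part of $\Theta$ of degree one in $y$ is $\langle Ey,z\rangle+\langle G(z),y\rangle$. Applying Lemma 1 to $\Theta$, with constant $c_2\ge1$, and using (8), we get
$$|\langle Ey,z\rangle+\langle G(z),y\rangle|\le3c_1c_2\big(\phi(y)+\phi(z)\big).$$
Since $2|\langle Ey,z\rangle|\le\langle Ey,y\rangle+\langle Ez,z\rangle$, inequality (10) follows with $\Gamma=4c_1c_2$. In the polynomial case every step is global, with $c_1=c_2=11^{d+1}$.

Now let $w=y\pm z$. By (10),
$$4\Gamma\phi(w)=\langle G(w),4\Gamma y\rangle\pm\langle G(w),4\Gamma z\rangle\le\Gamma\big(2\phi(w)+\phi(4\Gamma y)+\phi(4\Gamma z)\big).$$
Hence $2\phi(w)\le\phi(4\Gamma y)+\phi(4\Gamma z)$. Lemma 1 with $s=4\Gamma$, together with (8), gives (11). □

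To interpret Theorem 1, let $K$ be a small closed ball around the origin. On $K$, the function
$$\psi(y)=\varepsilon_{G+N_K}(y,0)=\max_{z\in K}\langle G(z),y-z\rangle$$
is convex, and (10) gives $\phi(y/2)\le\psi(y)\le\phi(\Gamma y)$ for small $y$.

Let $\operatorname{ord}(h)$ be the order of vanishing at $t=0$ of $\langle F(th)-F(0),h\rangle=\phi(th)/t$. This function is nondecreasing on an interval around zero, so $\operatorname{ord}(h)$ is odd or infinite. For integers $j\ge1$, put
$$V_j=\{h\mid\operatorname{ord}(h)>j\},\qquad V=\{h\mid\operatorname{ord}(h)=\infty\}.$$

**Lemma 2.** *Let $F$ be monotone and real analytic near the origin.*

(a) *The sets $V_j$ and $V$ are subspaces, and $\operatorname{ord}$ takes finitely many values.*

(b) *For $\xi$ near the origin, $\phi(\xi)=0$ if and only if $\xi\in V$. In that case $G(\xi)=E\xi=0$.*

(c) *For $y$ and $\xi\in V$ near the origin, $\phi(y,\xi)\ge\phi(y)/2$.*

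(d) *For each $j\ge1$ and all $y$ near the origin,*
$$\operatorname{dist}(y,V_j)^{j+1}\le c\big(\phi(y)+\operatorname{dist}(y,V)^{j+2}\big).$$

*Proof.* (a) We have $h\in V_j$ if and only if $\phi(th)=O(|t|^{j+2})$. By (11), this condition defines a subspace. The decreasing sequence $V_j$ is eventually constant, and its intersection is $V$.

(b) The equivalence follows from (8) and analyticity. If $\phi(\xi)=0$, then (10) gives $|\langle G(\xi),ty\rangle|\le\Gamma\phi(ty)=O(t^2)$ for every $y$, so $G(\xi)=0$. Differentiating along $V$ at the origin gives $E\xi=0$.

(c) By (b), $\phi(y,\xi)=\phi(y)-\langle G(y),\xi\rangle$. By (10), $|\langle G(y),2\Gamma\xi\rangle|\le\Gamma\phi(y)$.

(d) Write $y=u+w+\xi$ with $u\in V_j^\perp$, $w\in V_j\cap V^\perp$ and $\xi\in V$. The homogeneous parts $\phi_2,\dots,\phi_{j+1}$ of $\phi$ have $V_j$ as their common zero set. Compactness of the unit sphere of $V_j^\perp$, Lemma 1 and (8) give
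$$\|u\|^{j+1}\le c\sum_{i=2}^{j+1}|\phi_i(u)|\le c\,\phi(u).$$
By Taylor's formula, $\phi(w)\le c\|w\|^{j+2}\le c\operatorname{dist}(y,V)^{j+2}$. Finally, two applications of (11) to $u=y-w-\xi$ give $\phi(u)\le c(\phi(y)+\phi(w))$. □

### 2.2. The exact local exponent

Assume (A), fix $x^*\in X^*$, and translate so that $x^*=0$. The solution set of the linearized problem,
$$Z=\{z\mid0\in F(0)+F'(0)z+N_C(z)\},$$
is closed and convex, and contains the origin. Since $\operatorname{ord}$ takes finitely many values, the number $m=m(x^*)$ of the Introduction is well defined. By its definition, $Z\cap V_m=Z\cap V$.

Every solution $y$ near the origin has $\phi(y)=0$, and so lies in $V$. On $V$, the map $F$ agrees near the origin with its linearization, by Lemma 2(b). Therefore
$$X^*\ \text{ and }\ Z\cap V\ \text{ coincide near the origin.} \tag{12}$$
The projections of $y$ onto these two sets have norm at most $\|y\|$. Thus, for small $y$, we have $r(y)=\operatorname{dist}(y,Z\cap V)\ge\operatorname{dist}(y,V)$.

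The following estimate retains more information than (2). This is what will give the sharp rate in Sect. 3.

**Lemma 3.** *If $y$ and $\bar x\in X^*$ are near $x^*$ and $v\in T^\varepsilon(y)$, then*
$$r(y)\le c\Big(\|v\|+\sqrt\varepsilon+\big(\langle v,y-\bar x\rangle+2\varepsilon\big)^{1/(m+1)}\Big). \tag{13}$$

*Proof.* Since $r(y)\le\|y\|$, we may assume that $v$ and $\varepsilon$ are small.

Suppose first that $v\in T(y)$. The remainder $Q(y)=G(y)-Ey$ vanishes on $V$ near the origin, and $Q'(0)=0$. Hence
$$\|Q(y)\|\le c\|y\|\operatorname{dist}(y,V)\le c\|y\|\,r(y).$$
Consider the multifunction
$$M(a,b)=\{z\mid a\in F(0)+F'(0)z+N_C(z),\ \ z-b\in V_m\}.$$
Its graph is a finite union of polyhedra, and $M(0,0)=Z\cap V$. By Robinson's theorem [22], for small $(a,b)$ every point of $M(a,b)$ is within $c(\|a\|+\|b\|)$ of $M(0,0)$. Take $a=v-Q(y)$, and let $b$ be the projection of $y$ onto $V_m^\perp$. Then
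$$r(y)\le c\big(\|v\|+\|y\|\,r(y)+\operatorname{dist}(y,V_m)\big).$$
For small $y$, the middle term can be absorbed into the left side. Using (5), we obtain for all $v\in T^\varepsilon(y)$
$$r(y)\le c\big(\|v\|+\sqrt\varepsilon+\operatorname{dist}(y,V_m)\big). \tag{14}$$
By Lemma 2(d),
$$\operatorname{dist}(y,V_m)\le c\big(\phi(y)^{1/(m+1)}+r(y)^{(m+2)/(m+1)}\big),$$
and the last term can again be absorbed in (14).

It remains to bound $\phi(y)$. Let $z=(y+\bar x)/2$. Since $y=z+z-\bar x$ and $\bar x\in V$, inequality (11) and Lemma 2(c) give $\phi(y)\le c\,\phi(z)\le2c\,\phi(z,\bar x)$. Now apply (6). □

**Theorem 2.** *Assume (A), and let $x^*\in X^*$ and $m=m(x^*)$.*

(a) *The number $m$ is odd. If $F$ is a polynomial map of degree $d\ge1$, then $m\le d$.*

(b) *There is $\tau$ such that, for all $y$ near $x^*$, all $\varepsilon\ge0$ and all $v\in T^\varepsilon(y)$,*
$$r(y)\le\tau\big(\|v\|^{1/m}+\varepsilon^{1/(m+1)}\big). \tag{15}$$

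(c) *If $m>1$, there is a constant $c$ such that every neighborhood of $x^*$ contains a point $z\notin X^*$ with $\|w\|\le c\,r(z)^m$ for some $w\in T(z)$. Thus (2) fails for every $\theta>1/m$.*

*Proof.* (a) Finite orders are odd. In the polynomial case, (3) has degree at most $d$.

(b) We may assume that $\|v\|\le1$ and $\varepsilon\le1$. Let $\bar x$ be the projection of $y$ onto $X^*$, and write $r=r(y)$. Lemma 3 gives
$$r\le c\Big(\|v\|+\sqrt\varepsilon+(\|v\|\,r)^{1/(m+1)}+\varepsilon^{1/(m+1)}\Big). \tag{16}$$
One of the four terms is at least $r/(4c)$, and each of the four cases yields (15).

(c) Choose $h\in Z$ with $\operatorname{ord}(h)=m$, and let $a_t=th\in Z$ for small $t>0$. Since $m>1$, we have $\langle Eh,h\rangle=0$, so $Eh=0$. Hence $a_t$ is a zero of the monotone operator $F(0)+A(\cdot)+N_C=T-G$. For $z$ in a fixed small ball and $w\in T(z)$, this fact and (10) give
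$$\langle w,a_t-z\rangle\le\langle G(z),a_t\rangle-\phi(z)\le\phi(\Gamma a_t)\le c_0t^{m+1}, \tag{17}$$
with a constant $c_0>0$. Since $h\notin V$, there is also $\beta>0$ with
$$r(a_t)\ge\operatorname{dist}(a_t,V)=2\beta t. \tag{18}$$
Put
$$\lambda=\beta^2t^{1-m}/c_0,\qquad z=(I+\lambda T)^{-1}(a_t),\qquad w=(a_t-z)/\lambda\in T(z).$$
The resolvent is nonexpansive and fixes the origin, so $\|z\|\le\|a_t\|$ and (17) applies. It gives $\|a_t-z\|^2\le\lambda c_0t^{m+1}=\beta^2t^2$. Therefore $r(z)\ge\beta t$ and $\|w\|\le c_0t^m/\beta$. Let $t\to0$. □

Theorem 2 leaves no room for a best exponent strictly between $1/3$ and $1$. Condition (iii) below is a counterpart of noncriticality for smooth equations [12].

**Corollary 1.** *Under (A), the following are equivalent at $x^*\in X^*$:* (i) *the bound (2) holds with $\theta=1$;* (ii) *it holds with some $\theta>1/3$;* (iii) *$X^*$ and $Z$ coincide near $x^*$.*

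*Proof.* By Theorem 2, each of (i) and (ii) is equivalent to $m=1$. Any $z\in Z$ satisfies $\langle Ez,z\rangle=0$, because $z$ and $0$ solve the same monotone affine problem. So $\operatorname{ord}(z)\ge3$, and $m=1$ means that $Z\subset V$. By (12) and the convexity of $Z$, this is equivalent to (iii). □

Next consider the regularized gap function [9]
$$f_\alpha(y)=\max_{z\in C}\Big\{\langle F(y),y-z\rangle-\frac1{2\alpha}\|y-z\|^2\Big\},\qquad\alpha>0 .$$

**Corollary 2.** *Under (A), $r(y)\le c\,f_\alpha(y)^{1/(2m)}$ for all $y\in C$ near $x^*\in X^*$. If $m>1$, the exponent is optimal.*

*Proof.* We follow the computation in [28, Lemma 4]. Let $p=P_C(y-\alpha F(y))$ and $v=(y-p)/\alpha$. Then $\nu=v-F(y)\in N_C(p)$, and $\varepsilon=\langle\nu,p-y\rangle\ge0$. For $w\in T(z)$,
$$\langle v-w,y-z\rangle\ge\langle\nu,y-z\rangle\ge-\varepsilon .$$
Thus $v\in T^\varepsilon(y)$. Also $f_\alpha(y)=\varepsilon+\alpha\|v\|^2/2$, so (15) gives the bound. Optimality follows from Theorem 2(c), because $f_\alpha(z)\le\alpha\|w\|^2/2$ for $w\in T(z)$. □

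Both geometric requirements in (A) are needed.

*Example 1 (monotonicity on $C$ only).* Let $n=2p$ and $C=\mathbb R^p\times\mathbb R^p_+$. With $x_0=0$, put
$$\mathcal L(x,\mu)=\sum_{i=1}^p\mu_i(x_i^2-x_{i-1}),\qquad F=(\nabla_x\mathcal L,-\nabla_\mu\mathcal L).$$
This quadratic map, built from the familiar chain of repeated squares, is monotone on $C$. The origin is a solution, and every solution has $x=0$. At $x_i=t^{2^{p-i}}$, $\mu=0$, we have $r\ge t$ and $\|F\|=t^{2^p}$. So (2) forces $\theta\le2^{-n/2}$.

*Example 2 (a curved feasible set).* Let $n\ge2$, $F\equiv(1,0,\dots,0)$ and $C=\{x\mid x_i^2\le x_{i-1},\ i=2,\dots,n\}$. Then $X^*=\{0\}$. At $y_i=t^{2^{n-i}}$ we have $r(y)\ge t$, while $0\in T^\varepsilon(y)$ with $\varepsilon=t^{2^{n-1}}$.

### 2.3. The case of polynomial maps

In this subsection, $F$ is a polynomial map that is monotone on $\mathbb R^n$, $d=\max\{1,\deg F\}$, and $C=\{x\mid Bx\le b\}\neq\emptyset$. The origin need not be a solution. With $q=F(0)$, formula (7) reads
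$$F(x)=q+Ax+G(x).$$
Let $U$ be the span of the values of $G$, which is also the span of its coefficient vectors. Let $P$ be the orthogonal projector onto $U$.

For rational data, let $L\ge\max\{n,d\}$ be the encoding length of $(F,B,b)$, with coefficients in binary and exponents in unary. Then $q$, $A$ and $P$ are computable in polynomial time. We call a constant *moderate* if it depends only on the data and, when these are rational, is at most $2^{\operatorname{poly}(L)}$ for a universal polynomial. All constants $c$ in this subsection are moderate.

We use Hoffman's bound [11]: the distance to the solution set of a consistent linear system is at most a constant times the residual. This constant depends on the coefficient matrix alone, and not on the right-hand side. For a rational matrix, its logarithm is polynomially bounded in the encoding length. We also use the facts that a consistent rational linear system has a solution of polynomial length, and that the finite optimal value of a rational linear program has polynomial length. See [24, Chapter 10].

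**Lemma 4.** *We have $G(x)=G(Px)$ for all $x$. For every moderate $R$ there is a moderate $\ell\ge1$ such that, whenever $\|Px\|\le R$,*
$$\phi(y,x)\ge11^{-d}\min\{s^2,s^{d+1}\}\quad\forall y,\qquad\text{where }s=\|P(y-x)\|/\ell .$$

*Proof.* Let $h\perp U$. For every $e\in\mathbb R^n$ and $t>0$,
$$0\le\langle G(x+h)-G(x-te),h+te\rangle=t\langle G(x+h)-G(x-te),e\rangle .$$
Dividing by $t$ and letting $t\to0$ gives $G(x+h)=G(x)$.

A polynomial of degree at most $d$ that vanishes on the grid $\{0,\dots,d\}^n$ is zero. Hence $U$ has a basis of vectors $G(z_i)$ with $z_i$ in this grid. For rational data these vectors have polynomial length. Cramer's rule and (10) give
$$\|Py\|\le c\max_i|\langle G(z_i),y\rangle|\le c\big(\phi(y,0)+1\big).$$
Next apply (10) to the translated map $F(x+\cdot)$, for which $\Gamma$ is the same. Expanding $\phi(y,0)$ around $x$ and bounding the two cross terms, we obtain
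$$\phi(y,0)\le(1+2\Gamma)\big(\phi(y,x)+\phi(0,x)\big).$$
Here $\phi(0,x)=\phi(0,Px)\le c$. Thus $\|P(y-x)\|\le c_1(\phi(y,x)+1)$ with a moderate $c_1\ge1$. Put $\ell=2c_1$, so that $\phi(x+h,x)\ge1$ whenever $\|Ph\|=\ell$.

If $s>0$, write $y=x+sh$ with $\|Ph\|=\ell$, and let $\pi(t)=\langle F(x+th)-F(x),h\rangle$. This polynomial is nondecreasing and has degree at most $d$. It satisfies $\pi(0)=0$, $\pi(1)\ge1$ and $\phi(y,x)=s\pi(s)$. If $s\le1$, then (9) gives $1\le(11/s)^d\pi(s)$. If $s\ge1$, Markov's inequality for polynomials gives
$$1\le\max_{[0,s]}|\pi'|\le2d^2\pi(s)/s .$$
Since $2d^2\le11^d$, the result follows. □

**Theorem 3.** *Let $F$ be polynomial and monotone on $\mathbb R^n$, and let $C=\{x\mid Bx\le b\}$. Then $\mathrm{VIP}(F,C)$ has a solution if and only if the linear system*
$$Bx\le b,\qquad\mu\ge0,\qquad q+Ax+B^{\top}\mu\in U \tag{19}$$
*is consistent. In that case $X^*$ is a polyhedron, $P$ is constant on $X^*$, and $X^*$ contains a point of moderate norm.*

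*Proof.* A solution satisfies $F(x)+B^\top\mu=0$ for some $\mu\ge0$, which implies (19).

Conversely, let $(x_0,\mu_0)$ be a solution of (19) of moderate norm. Then $g_0=F(x_0)+B^\top\mu_0\in U$, and for every $z\in C$,
$$\langle F(z),z-x_0\rangle\ge\phi(z,x_0)-\|g_0\|\,\|P(z-x_0)\|-\langle\mu_0,b-Bx_0\rangle .$$
By Lemma 4, the right side is bounded below, and it is positive when $\|Pz\|$ exceeds a moderate number $R$.

Consider the proximal points $z_j=(I+jT)^{-1}(x_0)$, with $w_j=(x_0-z_j)/j\in T(z_j)$. Since $x_0\in C$,
$$\langle F(z_j),z_j-x_0\rangle\le\langle w_j,z_j-x_0\rangle=-j\|w_j\|^2 .$$
It follows that $\|Pz_j\|\le R$ and $w_j\to0$. Pass to a subsequence with $Pz_j\to u$, and put $g=G(u)$. The set
$$\{(Px,w)\mid w\in q+Ax+N_C(x)\}$$
is a finite union of polyhedra, hence closed. It contains the points $(Pz_j,\,w_j-G(Pz_j))$, so it contains $(u,-g)$. This gives a solution $x^*$ with $Px^*=u$.

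Any solution $x$ has $\phi(x,x^*)=0$, so $Px=u$ by Lemma 4. Therefore $x\in X^*$ if and only if, for some $\mu$,
$$\begin{gathered}Bx\le b,\qquad\mu\ge0,\qquad Px=u,\\ q+Ax+B^\top\mu=-g,\qquad\langle q,x\rangle+\langle b,\mu\rangle=-\langle g,u\rangle .\end{gathered}\tag{20}$$
Indeed, given the other relations, the last one is equivalent to $\langle\mu,b-Bx\rangle=0$. Thus $X^*$ is a polyhedron.

The vectors $u$ and $g$ may be irrational, but they have moderate norm and occur only in the right-hand side of (20). Hoffman's bound, applied at $(x,\mu)=0$, gives a solution of moderate norm. □

In particular, a complementarity problem with such a map is solvable as soon as some $x\ge0$ has $F(x)\ge0$. This is classical for affine maps, and fails for nonlinear maps that are only monotone on the orthant [20].

**Theorem 4.** *Let $F$ and $C$ be as in Theorem 3, with $X^*\ne\emptyset$. There are $\tau,\rho>0$, with $\tau$ and $1/\rho$ moderate, such that*
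$$r(y)\le\tau\big(\|v\|^{1/d}+\varepsilon^{1/(d+1)}+\varepsilon\big) \tag{21}$$
*for all $y\in\mathbb R^n$, all $\varepsilon\ge0$ and all $v\in T^\varepsilon(y)$ with $\|v\|\le\rho$.*

*Proof.* Let $u$ and $g$ be as in (20). We first show that
$$v\in T(y),\ \ r(y)\le2\quad\Longrightarrow\quad r(y)\le c\big(\|v\|+\|Py-u\|\big). \tag{22}$$
For a set $J$ of row indices of $B$, let $\Pi_J$ be the polyhedron of all $(x,\mu,\gamma,w)$ with
$$\begin{gathered}Bx\le b,\qquad\mu\ge0,\qquad\gamma\in U,\qquad q+Ax+B^\top\mu+\gamma=w,\\ (Bx)_i=b_i\ \ (i\in J),\qquad\mu_i=0\ \ (i\notin J).\end{gathered}$$
For nonempty $\Pi_J$, the minimum of $\|w\|_\infty$ over $\Pi_J$ is the value of a linear program. Choose $\rho_0\in(0,1]$ below all those minima that are positive, with $1/\rho_0$ moderate. If $\|v\|>\rho_0$, then (22) is immediate.

Otherwise, $(y,\mu,G(y),v)\in\Pi_J$ for some $\mu$ and $J$, and this $\Pi_J$ contains a point with $w=0$. Hoffman's bound provides $(y',\mu',g',0)\in\Pi_J$ with
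$$\|y'-y\|+\|g'-G(y)\|\le c\|v\| .$$
The pair $(y',\mu')$ satisfies (20) with $(u,g)$ replaced by $(Py',g')$. Now $\|Py-u\|\le r(y)\le2$, and $G$ has a moderate Lipschitz constant on the ball of radius $2$ around $u$. Since $G(y)=G(Py)$, we get
$$\|Py'-u\|+\|g'-g\|\le c\big(\|v\|+\|Py-u\|\big).$$
The four vectors $Py',u,g',g$ have moderately bounded norms, so a bound of the same form holds for $|\langle g',Py'\rangle-\langle g,u\rangle|$. Hoffman's bound for (20) proves (22).

Next, let $v\in T^\varepsilon(y)$, let $\bar x$ be the projection of $y$ onto $X^*$, and write $r=r(y)$. We claim that, with a moderate $c_1\ge1$,
$$r\le1\quad\Longrightarrow\quad r\le c_1\big(\|v\|^{1/d}+\varepsilon^{1/(d+1)}\big). \tag{23}$$
We may assume that $\|v\|,\varepsilon\le1$. By (5) and (22), $r\le c(\|v\|+\sqrt\varepsilon+\|Py-u\|)$. By (6) and Lemma 4, $\|Py-u\|^{d+1}\le c(\|v\|r+\varepsilon)$. Together these give (16) with $d$ in place of $m$, and (23) follows as before.

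Finally, put $\rho=\frac12(2c_1)^{-d-1}$, and suppose that $r>1$ and $\|v\|\le\rho$. Let $t=1/r$ and $y_t=\bar x+t(y-\bar x)$, so that $r(y_t)=1$. The transportation formula [28, Lemma 1] gives $tv\in T^{\bar\varepsilon}(y_t)$, where
$$\bar\varepsilon=t\varepsilon+t(1-t)\langle v,y-\bar x\rangle\le\varepsilon/r+\rho .$$
By (23) at $y_t$, one of $\|tv\|$ and $\bar\varepsilon$ is at least $2\rho$. It must be $\bar\varepsilon$. Hence $r\le\varepsilon/\rho$. □

For odd $d$, the map $F(x)=x^d$ on $\mathbb R$ shows that both fractional exponents in (21) are optimal. The map $F\equiv1$ on $\mathbb R_+$ shows that the term $\varepsilon$ and the restriction on $\|v\|$ are both needed.

## 3. Applications to proximal algorithms

We recall the general method of [28], which is based on the merit function
$$S_{T,\lambda,x}(y,v)=\|\lambda v+y-x\|^2+2\lambda\varepsilon_T(y,v).$$

**Algorithm 1** [28]. Fix $\sigma\in(0,1)$, $\bar\lambda>0$ and $x^0\in\mathbb R^n$. At iteration $k$, select $\lambda_k\ge\bar\lambda$ and any pair $(y^k,v^k)$ with
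$$S_{T,\lambda_k,x^k}(y^k,v^k)\le\sigma\|y^k-x^k\|^2, \tag{24}$$
and put $x^{k+1}=x^k-\lambda_kv^k$.

If $X^*\neq\emptyset$, the iterates converge to a solution [28, Theorem 3]. The exact proximal point method is a special case, and so is the method of [28] that tests subproblems with the regularized gap function.

**Theorem 5.** *Assume (A), and let $x^*\in X^*$ and $m=m(x^*)$. Write $r_k=r(x^k)$.*

(a) *There is $\kappa>0$ such that every run of Algorithm 1 started near $x^*$ satisfies*
$$r_{k+1}^2\le r_k^2-\kappa\,r_k^{m+1}\qquad\forall k .$$
*Consequently, every run with limit $x^*$ converges R-linearly if $m=1$, and satisfies $\|x^k-x^*\|=O(k^{-1/(m-1)})$ if $m>1$.*

(b) *Suppose that $m>1$, and fix $\hat\lambda\ge\bar\lambda$. There are $c>0$ and starting points $x^0(N)\to x^*$ such that, for all large $N$, every run from $x^0(N)$ with $\lambda_k\le\hat\lambda$ has $r_N\ge c\,N^{-1/(m-1)}$.*

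*Proof.* Let $x^*=0$, $\delta_k=\|y^k-x^k\|$ and $\varepsilon_k=\varepsilon_T(y^k,v^k)$. For every point $a$,
$$\|x^{k+1}-a\|^2=\|x^k-a\|^2+\|\lambda_kv^k+y^k-x^k\|^2-\delta_k^2-2\lambda_k\langle v^k,y^k-a\rangle . \tag{25}$$
For $\bar x\in X^*$, the number $\eta_k=\langle v^k,y^k-\bar x\rangle+\varepsilon_k$ is nonnegative by (4). So (24) and (25) give
$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-(1-\sigma)\delta_k^2-2\bar\lambda\eta_k . \tag{26}$$
Taking $\bar x=0$ shows that $\|x^k\|\le\|x^0\|$ and $\delta_k\le\|x^0\|/\sqrt{1-\sigma}$. Hence all $x^k$ and $y^k$ are near the origin when $x^0$ is.

(a) Let $\bar x$ be the projection of $x^k$ onto $X^*$. By (24), $\|v^k\|\le2\delta_k/\bar\lambda$ and $\varepsilon_k\le\delta_k^2/(2\bar\lambda)$. Since $\delta_k\le1$, Lemma 3 gives
$$r_k\le\delta_k+r(y^k)\le c\,(\delta_k^2+\eta_k)^{1/(m+1)} .$$
Together with (26), this proves the recursion.

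For $m=1$ the recursion is a linear rate. For $m>1$ it gives $r_{k+1}^{1-m}\ge r_k^{1-m}+\kappa(m-1)/2$ as long as $r_{k+1}>0$. Thus $r_k\le c\,k^{-1/(m-1)}$, uniformly over starting points near $x^*$. A run with limit $x^*$ eventually enters this neighborhood. By (26), its limit satisfies $\|x^*-\bar x\|\le\|x^k-\bar x\|$, so $\|x^k-x^*\|\le2r_k$.

(b) Start at the point $a_t$ from the proof of Theorem 2(c), with $t$ small. Let $z=\sigma a_t+(1-\sigma)y^k\in C$. Using the pair $(z,F(z))$ in (4) and then in (17), we obtain
$$\langle v^k,y^k-a_t\rangle\ge\langle F(z),y^k-a_t\rangle-\frac{\varepsilon_k}\sigma\ge-\frac{c_0t^{m+1}}{1-\sigma}-\frac{\varepsilon_k}\sigma .$$
By (24), $\|\lambda_kv^k+y^k-x^k\|^2+2\lambda_k\varepsilon_k/\sigma\le\delta_k^2$. Summing (25) with $a=a_t$ therefore gives
$$\|x^N-a_t\|^2\le\frac{2N\hat\lambda c_0}{1-\sigma}\,t^{m+1}.$$
Choose $t$ so that the right side equals $\beta^2t^2$. Then $t$ is a constant multiple of $N^{-1/(m-1)}$, and (18) gives $r_N\ge\beta t$. □

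For polynomial maps, Theorem 4 shows that a single proximal subproblem is enough, and that its parameter needs only polynomially many bits.

**Theorem 6.** *Let $F$ be a polynomial map with rational coefficients that is monotone on $\mathbb R^n$, and let $C$ be a rational polyhedron, possibly unbounded. Let $L$ be their encoding length, with exponents in unary, and let $N\ge1$ be an integer. In time polynomial in $L$ and $N$, one can decide whether $\mathrm{VIP}(F,C)$ has a solution and, if it has, compute a rational $y\in C$ with $r(y)\le2^{-N}$.*

*Proof.* By Theorem 3, solvability is decided by linear programming. Suppose that $X^*\ne\emptyset$, and put $\eta=2^{-N}$. By Theorems 3 and 4, we can compute from $L$ an integer $R=2^{\operatorname{poly}(L)}$ that bounds $\tau$, $1/\rho$ and the norm of some solution $x^*$. Let
$$\lambda=R\,(2R/\eta)^d,\qquad\hat y=(I+\lambda T)^{-1}(0).$$
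Then $-\hat y/\lambda\in T(\hat y)$. Monotonicity gives $\langle\hat y,\hat y-x^*\rangle\le0$, so $\|\hat y\|\le R$. By Theorem 4, $r(\hat y)\le\eta/2$.

It remains to approximate $\hat y$. We use the ellipsoid method for contractions, as in [26]. Let $C_R=C\cap[-R,R]^n$ and $F_\lambda=\lambda F+I$. The point $\hat y$ solves $\mathrm{VIP}(F_\lambda,C_R)$, and $F_\lambda$ is strongly monotone with modulus one. From its coefficients, compute an integer Lipschitz constant $K\ge1$ for $F_\lambda$ on $[-R,R]^n$, of polynomial length. Define
$$\Psi(y)=P_{C_R}\big(p-K^{-2}F_\lambda(p)\big),\qquad\text{where }p=P_{C_R}(y).$$
This map fixes $\hat y$. It is a contraction with factor $\sqrt{1-K^{-2}}\le1-\gamma$, where $\gamma=1/(2K^2)$. It can be evaluated exactly at rational points in polynomial time, by convex quadratic programming [13]. The map $H=I-\Psi$ satisfies
$$\langle H(y),y-\hat y\rangle\ge\gamma\|y-\hat y\|^2,\qquad\|H(y)\|\le2\|y-\hat y\| .$$

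Run the central-cut ellipsoid method with rounding [10, Sect. 3.2], starting from the ball of radius $R+1$ around the origin. At a center $y$ with $\|H(y)\|\le\gamma\eta/2$, stop and return $P_{C_R}(y)$. This point is within $\eta/2$ of $\hat y$.

At any other center, $\|y-\hat y\|>\gamma\eta/4$. The half-space $\{z\mid\langle H(y),z-y\rangle\le0\}$ then contains the ball of radius $\gamma^2\eta/8$ around $\hat y$, and we cut with it. All the ellipsoids contain this ball, and their volumes decrease geometrically. So the method stops after polynomially many steps, each of polynomial bit cost. □

Theorem 6 applies, for instance, to saddle points over polyhedra of polynomials that are convex-concave on the whole space. For convex polynomial programming, it produces a point close to an exact minimizer, even if the minimizers are degenerate or form an unbounded set.

## 4. Concluding remarks

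Under (A), the local error bound and the speed of inexact proximal methods are governed by one odd integer, which is found from the linearized problem and functions of one variable. For polynomial maps that are monotone on the whole space, the basic properties of monotone affine problems persist: a linear test for solvability, polyhedral solution sets, an exponent independent of the dimension, and approximation in polynomial time.

The constants in the error bounds still depend on the data and can be exponentially large, as they already can in linear programming. Theorem 6 takes monotonicity as given, since testing it is NP-hard already for gradients of quartic polynomials [1]. Its algorithm is also mainly of theoretical interest. Newton-type methods were the intended application of [28], and we leave open whether such a method can attain a linear rate on every solvable problem satisfying (A).
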